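# REFINABLE FLOW CALLS WITHOUT A LIPSCHITZ BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One time-conditioned velocity field can be run with few Euler calls or with many. We ask how few calls can follow the whole path of a given flow to accuracy $\varepsilon$, if that accuracy must survive the insertion of further calls. Under a spatial Lipschitz bound the answer is $\Theta(\varepsilon^{-1/2})$, the rate set by trajectory curvature. We determine the worst case when only speed and acceleration are bounded. It is $\Theta(\varepsilon^{-1/2})$ on the line, infinite in the plane, and $\Theta(\varepsilon^{-1})$ in every dimension $d\ge3$, with constants independent of $d$. The lower bound persists for flows of arbitrarily small acceleration, so nearly straight trajectories do not guarantee few calls, even after the velocity field is replaced. The upper bound rests on an exact factorization with displacement control. It also converts an arbitrary smooth invertible residual stack into a refinable execution whose length depends only on total displacement and accuracy.

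## 1 INTRODUCTION

A numerical flow can need many steps for two reasons. Its trajectories may bend, so that a long step leaves the intended route. Or nearby states may have very different velocities, so that a tiny error sends the next step the wrong way. The first difficulty concerns one trajectory and the second concerns how trajectories fit together. Standard error bounds combine them through a spatial Lipschitz constant.

Consider a teacher flow $\Phi_t$ and an evaluator $g$ that sees only the current state and time. The Euler updates are

$$y_{j+1}=y_j+(t_{j+1}-t_j)\,g(y_j,t_j),\qquad y_0=x. \tag{1}$$

The evaluator need not be the teacher's velocity. Anonymous (2026) uses this freedom to follow every prefix of a Lipschitz residual teacher with $O(\varepsilon^{-1/2})$ calls, and shows that a curved trajectory forces this number. The ideal evaluator built there has constant velocity along each trajectory between anchors. It therefore gives the same path on the coarse schedule and on every finer one. This is what lets one field represent both many residual layers and few flow calls.

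**What does the Lipschitz bound contribute?** In that construction it makes the chords between anchors noncrossing. It plays no role in the lower bound. One might expect a better choice of evaluator to remove the assumption and leave curvature as the only cost. The same expectation motivates methods that straighten a flow to sample it faster (Liu et al., 2023; Lee et al., 2023; Yan et al., 2024).

Our question is thus: *if only the motion of individual trajectories is controlled, how many calls does one evaluator need before further calls become harmless?*

**The result.** For flows with bounded speed and acceleration, the worst-case number of calls is as follows.

| State dimension | With a Lipschitz bound | Without one |
|---|---|---|
| $d=1$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/2})$ |
| $d=2$ | $\Theta(\varepsilon^{-1/2})$ | $\infty$ |
| $d\ge3$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1})$, uniformly in $d$ |

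The last entry combines two facts. Spatial roughness has a cost that no evaluator can avoid, even when trajectories are almost exactly straight. In dimension at least three that cost saturates, however strongly the teacher stretches or mixes its inputs.

Section 3 states the call law and its upper bound, and Section 4 explains the lower bound. Appendix D discusses earlier work and the origin of the tools.

## 2 ONE PATH UNDER EVERY REFINEMENT

Vector norms are Euclidean, and matrix norms are operator norms unless marked otherwise. A *flow* is a smooth family $(\Phi_t)_{t\in[0,1]}$ of diffeomorphisms of $\mathbb R^d$, with $\Phi_0=\mathrm{id}$, all equal to the identity outside one compact set. We write $\operatorname{disp}f=\sup_x|f(x)-x|$.

**Teachers.** Let $\mathcal A_d$ consist of the flows supported in $[-1,1]^d$ with

$$|\partial_t\Phi_t(x)|\le1,\qquad |\partial_t^2\Phi_t(x)|\le1. \tag{2}$$

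No bound is placed on spatial derivatives. The smooth fields in the class of Anonymous (2026) satisfy (2) up to a factor of two.

**Evaluators.** An *evaluator* is a function $g:\mathbb R^d\times[0,1)\to\mathbb R^d$ that is locally Lipschitz apart from finitely many jumps in time. Precisely, on each interval $[u,v)$ of some finite partition it is the restriction of a locally Lipschitz function on $\mathbb R^d\times[u,v]$. Its Lipschitz constants are unrestricted. Every finite ReLU network qualifies.

**Fidelity.** A *schedule* is a set $\mathcal T=\{0=t_0<\dots<t_M=1\}$, and it makes $M$ calls. Let $Y_t^{\mathcal T}(x)$ be the linear interpolation of the nodes (1). The pair $(g,\mathcal T)$ is a *refinable execution* of $\Phi$ with accuracy $\varepsilon$ if

$$\sup_{t,x}|Y_t^{\mathcal S}(x)-\Phi_t(x)|\le\varepsilon\qquad\text{for every schedule }\mathcal S\supseteq\mathcal T. \tag{3}$$

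Let $M(\Phi,\varepsilon)$ be the least number of calls of such an execution, and put

$$M_d(\varepsilon)=\sup_{\Phi\in\mathcal A_d}M(\Phi,\varepsilon).$$

Both the evaluator and the schedule may depend on the teacher. If (3) were required only for $\mathcal S=\mathcal T$, then $O(\varepsilon^{-1/2})$ calls would always suffice, each applying an exact relative map $\Phi_{t_{j+1}}\Phi_{t_j}^{-1}$. That is a list of residual layers with prescribed step sizes. Condition (3) asks that $g$ can also be used as a velocity field.

**Straight maps.** A compactly supported smooth map $s$ is *straight* if $Ds(x)$ never has an eigenvalue in $(-\infty,0]$. A proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism, so this is equivalent to

$$s_\lambda=\mathrm{id}+\lambda(s-\mathrm{id})$$

being a diffeomorphism for every $\lambda\in[0,1]$. On an interval $[u,u+h)$, the evaluator

$$g(y,u+\lambda h)=h^{-1}(s-\mathrm{id})\big(s_\lambda^{-1}(y)\big) \tag{4}$$

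moves each point to its image under $s$ at constant velocity. Euler's method is exact for it under every subdivision. Formula (4) is the inverse-coordinate evaluator of Anonymous (2026).

## 3 THE NUMBER OF CALLS IN EACH DIMENSION

On the line, every relative map is increasing and hence straight, so curvature alone sets the number of calls. In the plane, one call turns the vector between two noncolliding particles by less than $\pi$. A teacher can shrink a disc, twist it many times at negligible speed, and expand it again, and every turn costs a call. In higher dimensions particles can pass around one another, but whole sheets of particles cannot.

**Theorem 1 (Call law).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$c\varepsilon^{-1/2}\le M_1(\varepsilon)\le C\varepsilon^{-1/2},\qquad M_2(\varepsilon)=\infty,$$

*and*

$$c\varepsilon^{-1}\le M_d(\varepsilon)\le C\varepsilon^{-1}\qquad\text{for every }d\ge3. \tag{5}$$

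*The same statements hold if evaluators are restricted to finite ReLU networks.*

The lower bounds allow any evaluator satisfying (3), with curved trajectories and with different outputs on different schedules. The upper bounds are attained by evaluators of the form (4), for which all refinements give exactly the same path. Neither uses additional state coordinates.

### 3.1 From small displacement to a call bound

During a time interval of length $\eta$, a teacher in $\mathcal A_d$ moves each point by at most $\eta$. The resulting map can still be arbitrarily complicated. The next theorem executes it in a bounded number of calls, without sending any point on a long detour.

**Theorem 2 (Factorization with displacement control).** *There is an absolute constant $C_0$ with the following property. If $d\ge3$ and $(f_t)$ is a flow with $\operatorname{disp}f_t\le\eta$ for all $t$, then*

$$f_1=s_n\circ\dots\circ s_1,\qquad n\le C_0,\qquad \sum_{i=1}^n\operatorname{disp}s_i\le C_0\eta, \tag{6}$$

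*where every $s_i$ is straight.*

**How the factorization works.** We first split the flow into two flows supported in slabs of thickness $O(\eta)$. Many compressed copies of a slab fit inside it, so the successive small updates can be placed side by side and performed in one call. What remains is a conjugate $FTF^{-1}$ of a motion $T$ along parallel lines. We split $T$ into nine parts, each supported on a set that can be contracted to low dimension. On such a set, general position replaces $F$ by boundedly many straight maps. Each operation has displacement $O(\eta)$. Appendix A gives the proof.

**Corollary 1 (Paths and residual stacks).** *Let $d\ge3$, let $\Phi$ be a flow, and put $V=\int_0^1\sup_x|\partial_t\Phi_t(x)|\,dt$. Then*

$$M(\Phi,\varepsilon)\le C(1+V/\varepsilon), \tag{7}$$

*and the execution can be chosen to end exactly at $\Phi_1$. The same holds for the linearly interpolated prefixes of any residual stack $x\mapsto x+r_k(x)$, $0\le k<L$, with smooth compactly supported branches and $\operatorname{Lip}(r_k)<1$. In that case $V=\sum_k\|r_k\|_\infty$.*

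*Proof.* Put $\eta=\varepsilon/(C_0+1)$. Divide $[0,1]$ into at most $1+V/\eta$ intervals, each carrying at most $\eta$ of the integral. On such an interval $[u,v]$, apply Theorem 2 to $\Phi_t\Phi_u^{-1}$ and execute the factors in succession by (4). The execution stays within $C_0\eta$ of $\Phi_u$, the teacher stays within $\eta$ of $\Phi_u$, and they agree at time $v$.

For a residual stack every block is straight. Its interpolated path becomes a flow after a reparametrization of time, which changes neither displacements nor endpoints. ∎

The bound does not involve $L$, the budget $\sum_k\operatorname{Lip}(r_k)$, or any regularity from one layer to the next.

## 4 DO NEARLY STRAIGHT TRAJECTORIES SAVE CALLS?

Corollary 1 ignores acceleration. The next theorem shows that this loses nothing in the worst case.

**Theorem 3 (Nearly straight flows need many calls).** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for all $d\ge2$, $0<\varepsilon\le\varepsilon_0$ and $R\ge1$. Some flow $\Phi$ supported in the ball of radius $R$ satisfies*

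$$|\partial_t\Phi|\le1,\qquad |\partial_t^2\Phi|\le C\varepsilon/R^2,\qquad M(\Phi,\varepsilon)\ge c/\varepsilon. \tag{8}$$

Taking $R=1$ gives the lower bound in (5). For large $R$, every trajectory is as close as we like to a single chord. One residual layer with linear readout then follows the path almost perfectly, while every refinable execution needs $c/\varepsilon$ calls.

**Where the extra calls come from.** The teacher consists of very many thin sheets with a common, gently curved shape. They slide over one another in many directions. A long Euler step must stay close to its own sheet, since an inserted call would otherwise read the velocity of another sheet. As the sheets become denser, a group of them converges to one surface in space and time. Through every point this surface contains line segments in many directions, and that forces it to be flat. Flatness then propagates across the surface until it contradicts the teacher's shape.

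The main difficulty is that uniform accuracy gives no direct control of folds in the executed sheets. Appendix B excludes them by a degree argument.

## 5 WHAT THE CALL LAW SAYS ABOUT DEPTH

Under a Lipschitz bound, residual layers with prescribed steps and refinable flow calls have the same worst-case rate. Without one they separate. For $d\ge3$ the number of calls is of the order of the square of the number of layers, and in the plane no function of the number of layers bounds it.

The result also separates execution from storage. For $d\ge3$, the class $\mathcal A_d$ contains infinitely many uniformly separated shear flows. No finite number of bits describes all its paths to small accuracy, yet $O(1/\varepsilon)$ calls execute each of them.

These are worst-case statements, uniform over inputs. They do not bound the size or conditioning of the evaluator, and they do not describe error averaged over a data distribution. We have not optimized the constants.

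## REPRODUCIBILITY STATEMENT

All results are proved in Appendices A–C. No numerical computation is used.

## A PROOF OF THE FACTORIZATION THEOREM

Throughout, $C$ denotes an absolute constant, and products of maps are compositions. Let $G$ be the group of endpoints of flows. For $f\in G$ define

$$\ell(f)=\min n,\qquad \kappa(f)=\inf\sum_{i=1}^n(1+\operatorname{disp}s_i),$$

both over factorizations $f=s_n\cdots s_1$ into straight maps. Cutting a flow into short time intervals shows that both are finite.

Straightness is preserved by inversion, by affine conjugation, and by products of maps with disjoint supports. Hence $\ell$ and $\kappa$ are subadditive and invariant under inversion, and $\ell$ is invariant under affine conjugation. After rescaling space, Theorem 2 says that $\kappa(f_1)\le C$ whenever $\operatorname{disp}f_t\le1$ for all $t$.

### A.1 A supply of straight maps

Write points as $(b,z)\in\mathbb R^{d-1}\times\mathbb R$. We use three kinds of straight maps.

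* A *positive* map is a compactly supported map with $\langle D\sigma\,v,v\rangle>0$ for $v\ne0$. Suppose $\sigma_0$ has bounded displacement and a uniformly positive definite Jacobian. Then $\mathrm{id}+\chi(\sigma_0-\mathrm{id})$ is positive if the cutoff $0\le\chi\le1$ varies slowly enough.
* A *vertical* map is a compactly supported diffeomorphism $(b,z)\mapsto(b,\gamma_b(z))$. Any smooth family of increasing diffeomorphisms $\gamma_b$ agrees with a vertical map on a prescribed compact set. To see this, cut off the vector field of the linear isotopy.
* A *shear* has the form $(p,y)\mapsto(p,y+\psi(p))$ in some linear coordinates, with $\psi$ compactly supported. Multiplying $\psi$ by a slowly varying cutoff in $y$ gives a straight map of displacement at most $\sup|\psi|$. Indeed its Jacobian is block triangular with diagonal blocks near the identity.

We apply these cutoffs outside the compact sets under discussion without further mention.

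**Lemma 1 (Conjugating a positive map).** *Let $\sigma$ be positive and let $E$ be a diffeomorphism with $\|DE(\sigma x)^{-1}DE(x)-I\|<1$ for all $x$. Then $E\sigma E^{-1}$ is straight.*

*Proof.* An eigenvalue $-\mu\le0$ of $DE(\sigma x)D\sigma(x)DE(x)^{-1}$ gives a vector $v\neq0$ with
$$D\sigma(x)v+\mu\,DE(\sigma x)^{-1}DE(x)v=0.$$
The inner product of the left side with $v$ is positive. ∎

For $E\in G$ the hypothesis holds once $\operatorname{disp}\sigma$ is small, however strongly $\sigma$ contracts. We combine this with the implication

$$H=F\text{ on }\sigma(A)\quad\Longrightarrow\quad (F\sigma F^{-1})^{-1}H\sigma=F\text{ on }A. \tag{9}$$

**Lemma 2 (Maps fixing a graph).** *Let $W$ be the graph of a smooth function $y=\rho(p)$ over a compact set $D$. Let $f$ be smooth near $W$ and fix the graph pointwise over a neighborhood of $D$. If $Df$ has no eigenvalue in $(-\infty,0]$ on $W$, then $f$ agrees near $W$ with a straight map of displacement at most one.*

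*Proof.* Let $\chi(p)$ be a cutoff equal to one near $D$, supported where the hypotheses still hold. Put $r=|y-\rho(p)|$. Choose a logarithmic cutoff $\beta(r)$ equal to one near zero, vanishing for $r\ge\eta$, with $|r\beta'(r)|\le\eta$.

Since $|f-\mathrm{id}|=O(r)$, the Jacobian of $\mathrm{id}+\chi\beta(f-\mathrm{id})$ is
$$I+\chi\beta\big(Df(p,\rho(p))-I\big)+O(\eta).$$
The main term lies in a fixed compact set of matrices with no eigenvalue in $(-\infty,0]$. Take $\eta$ small. ∎

### A.2 Trading time for thin slabs

**Lemma 3 (Two families of slabs).** *Let $\operatorname{disp}f_t\le1$ for all $t$. Then $f_t=g_th_t$ for flows of displacement at most two. The flow $g_t$ is supported in the slabs $|z-10l|<4$, and $h_t$ in the slabs $|z-10l-5|<4$, where $l\in\mathbb Z$.*

*Proof.* Consider the finitely many $l$ for which $\{|z-10l|\le2\}$ meets the support of the flow. For each, let $\rho_l$ act on $z$ alone by an increasing $1$-Lipschitz diffeomorphism. Choose it to be the identity on $|z-10l|\le3$ and to send the whole support into $|z-10l|<4$.

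The flow $\rho_lf_t\rho_l^{-1}$ is supported in that slab, has displacement at most one, and equals $f_t$ on $|z-10l|\le2$. Let $g_t$ be the product of these disjointly supported flows. Then $h_t=g_t^{-1}f_t$ is the identity on $|z-10l|\le2$ for every $l$. ∎

**Lemma 4 (Parallel updates).** *Let $g_t$ be a flow of displacement at most two, supported in one of these two families of slabs. Then*

$$g_1=\rho^{-1}\,(FTF^{-1})\,T^{-1}s\,\rho. \tag{10}$$

*Here $\rho$ and $T$ are vertical, $s$ is straight, and $F\in G$. Their displacements are at most $5,1,1,2$, respectively. If every $g_t$ preserves the coordinate $b_1$, so does $F$.*

*Proof.* Choose $N$ so that each $g_{i/N}g_{(i-1)/N}^{-1}$ is straight with displacement at most one, and put $\eta=1/(10N+10)$. Work over a box in $b$ containing the support. Let $\rho$ contract each relevant slab linearly toward its middle plane by the factor $\eta$. Let $T$ translate $z$ by $10\eta$ within distance one of these planes.

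Put $a_i=\rho\,g_{1-i/N}\,\rho^{-1}$ and $s_i=a_{i-1}a_i^{-1}$. Each $s_i$ is straight, because $\rho$ is affine on each slab. The translates by $T^i$, $0\le i\le N$, of the contracted support are disjoint. Define

$$F=\prod_{i=0}^{N}T^ia_iT^{-i},\qquad s=\prod_{i=1}^NT^is_iT^{-i}.$$

Disjointness gives the displacement bounds and the straightness of $s$. Since $a_N=\mathrm{id}$, the map $F(TFT^{-1})^{-1}$ acts as $a_0$ on copy zero and as $a_ia_{i-1}^{-1}=s_i^{-1}$ on copy $i\ge1$. Thus $FTF^{-1}T^{-1}s=a_0$, which is (10). ∎

It remains to bound the cost of $FTF^{-1}$.

### A.3 Reduction to sets of low dimension

Call $K$ a *$j$-skeleton* if $K=K'\times[-L,L]$, where $K'\subset\mathbb R^{d-1}$ is a finite union of closed boxes of dimension at most $j$.

**Lemma 5 (Nine parts).** *Let $9(j+1)\ge d$, let $F\in G$, and let $T$ be vertical with $\operatorname{disp}T\le1$. Suppose that near each $j$-skeleton, $F$ agrees with some $H\in G$ satisfying $\kappa(H)\le B$. Then $\kappa(FTF^{-1})\le C(B+1)$. The same statement holds with $\ell$ in place of $\kappa$.*

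*Proof.* Fix $\mu>0$ so small that Lemma 1, with $E=F$, applies to every positive $\sigma$ with $\operatorname{disp}\sigma\le\mu\sqrt d$. Require also that such $\sigma$ and $F\sigma F^{-1}$ have displacement at most one.

For $1\le i\le9$ put $Z_i=\mu(i/9+\mathbb Z)$. Let $U_i$ be the open set of $b\in\mathbb R^{d-1}$ with at most $j$ coordinates in $Z_i$. The sets $Z_i$ are disjoint and $d-1<9(j+1)$, so the $U_i$ cover $\mathbb R^{d-1}$. Take a subordinate smooth partition of unity $\chi_i(b)$ and set

$$T^{[i]}=\mathrm{id}+(\chi_1+\dots+\chi_i)(T-\mathrm{id}),\qquad T_i=T^{[i]}(T^{[i-1]})^{-1}.$$

Then $T=T_9\cdots T_1$. Each $T_i$ is vertical, has displacement at most one, and has compact support $A_i\subset U_i\times\mathbb R$.

Fix $i$. Let $K'$ consist of the points of a large cube with all but at most $j$ coordinates in $Z_i+\mu/2$, and take $L$ large. By hypothesis $F=H$ on a neighborhood $O$ of $K'\times[-L,L]$.

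Let $\phi$ be an increasing diffeomorphism of $\mathbb R$ that fixes $Z_i$ and commutes with translation by $\mu$. Choose it to send every point at distance at least $\eta$ from $Z_i$ to within $\eta$ of $Z_i+\mu/2$. Applying $\phi$ to every coordinate of $b$ gives a positive map $\sigma$ of displacement at most $\mu\sqrt d$.

By compactness, for small $\eta$ each point of $A_i$ has at most $j$ horizontal coordinates within $\eta$ of $Z_i$. Hence $\sigma(A_i)\subset O$ for small $\eta$. By (9), $F$ agrees on $A_i$ with a map $H_i$ of cost at most $B+4$. Since $A_i$ is the support of $T_i$, we have $FT_iF^{-1}=H_iT_iH_i^{-1}$. Multiply these nine identities. ∎

### A.4 Shortening a family of rotations

**Lemma 6 (Five matrix factors).** *Let $D\subset\mathbb R^m$ be a closed ball, $m\ge1$, and $n\ge2m+1$. Every smooth $A:D\to GL_n(\mathbb R)$ with positive determinant is a product of five smooth matrix functions with no eigenvalue in $(-\infty,0]$.*

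*Proof.* Polar decomposition supplies one positive definite factor. It remains to write a smooth $O:D\to SO(n)$ as a product of four rotation fields with all angles below $\pi$. The largest angle of a rotation $g$ is $\max_{v\ne0}\angle(v,gv)$, so it is subadditive.

For $(g_1,\dots,g_N)\in SO(n)^N$ and $g_0=I$, put
$$\xi_i=\log(g_ig_{i-1}^{-1}),\qquad \mathcal E=\tfrac12\sum_i\|\xi_i\|_F^2.$$
We work on the open set $\mathcal E<1/2$, where $\mathcal E$ is analytic and its smaller closed sublevel sets are compact. Since $D$ is contractible, $O$ is smoothly homotopic to the constant $I$. Sampling the homotopy finely gives a smooth map from $D$ into this open set with $g_N=O$. Take $N$ divisible by three.

Run the negative gradient flow of $\mathcal E$ with $g_N$ fixed:
$$\dot g_i=(\xi_{i+1}-\xi_i)g_i,\qquad 0<i<N.$$
With the conventions $\xi_0=\xi_1$ and $\xi_{N+1}=\xi_N$, in time $t$ the $i$th increment becomes
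$$e^{t\xi_{i+1}}e^{(1-2t)\xi_i}e^{t\xi_{i-1}}+O(t^2).$$
Subadditivity of the largest angle shows that $\lambda=N\max_i\|\xi_i\|$ is nonincreasing.

A relatively compact gradient trajectory of an analytic function converges (Łojasiewicz, 1984). Here the limit has all $\xi_i$ equal, so it samples a geodesic $t\mapsto e^{t\xi}$. Call the limit *long* if $\|\xi\|>2\pi$.

The Morse index of $\mathcal E$ at such a limit equals the number of interior conjugate points of the geodesic, counted with multiplicity. Each pair of eigenvalues $\pm\mathrm i\omega$ of $\operatorname{ad}\xi$ with $\omega>2\pi$ contributes at least two (Milnor, 1963, §§15–16, 20–21). Let $\omega_1\ge\omega_2\ge\dots\ge0$ be the angular speeds of $\xi$. The values of $\omega$ include $\omega_1+\omega_l$ for $2\le l\le\lfloor n/2\rfloor$, and also $\omega_1$ when $n$ is odd. A long limit therefore has index at least $2\lfloor(n-1)/2\rfloor\ge2m$.

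By the center-stable manifold theorem, the points whose forward orbits remain near an equilibrium lie in a $C^1$ submanifold whose codimension is the number of unstable directions (Shub, 1987, Theorem III.7). Cover the long equilibria by countably many such neighborhoods and take preimages at integer times. The points with long limits then lie in countably many submanifolds of codimension greater than $m$.

Multiply our $m$-parameter family on the left by a constant $(h_1,\dots,h_N)$ near the identity. By dimension counting, almost every choice misses these submanifolds. Every member of the perturbed family eventually has $\lambda<7$. Compactness and monotonicity give one time at which this holds on all of $D$.

Grouping the increments into three equal blocks writes $h_NO$ as a product of three smooth rotation fields with angles below $7/3<\pi$. The constant $h_N^{-1}$ is the fourth factor. ∎

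### A.5 Dimensions at least four

**Lemma 7 (Matching near a skeleton).** *Let $d\ge6j+4$, and let $F\in G$ have displacement at most two. Near any $j$-skeleton $K$, the map $F$ agrees with some $H\in G$ satisfying $\kappa(H)\le C$.*

*Proof.* Put $m=2j+1$ and $n=d-m$, so that $n\ge2m+1$.

*Step 1: replace $K$ by a smooth graph.* The difference set $K'-K'$ lies in finitely many affine subspaces of dimension at most $2j$. A generic linear map $\pi':\mathbb R^{d-1}\to\mathbb R^m$ is injective on the linear span of each. Choose $e\in\mathbb R^m$ outside the images of those subspaces that contain zero, and put
$$\pi(b,z)=\pi'(b)+\eta ze.$$
If a subspace $S$ contains zero, then $\pi$ is injective on $S\times\mathbb R$. Otherwise $|\pi'|$ is bounded below on $S$. For small $\eta>0$ it follows that $\pi$ is bi-Lipschitz on $K$.

Thus $K$ is a Lipschitz graph in orthogonal coordinates $(p,y)\in(\ker\pi)^\perp\times\ker\pi$. Extend its defining function to $\mathbb R^m$ and mollify. For every $\delta>0$ this gives a smooth $\rho$ with $|y-\rho(p)|<\delta$ on $K$, and with $\|D\rho\|$ bounded independently of $\delta$. Put $\Gamma(p,y)=(p,y+\rho(p))$. Let $W$ be the graph of $\rho$ over a closed ball $D$ whose interior contains the projection of $K$.

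Let $\sigma(p,y)=(p,\phi(y))$, where $\phi$ is a radial diffeomorphism supported in $|y|\le2\delta$. After cutoff, $\sigma$ is positive. The Jacobian $D\Gamma$ depends only on $p$, and it and its inverse are bounded independently of $\delta$. So for small $\delta$, Lemma 1 applies with $E=\Gamma$ and with $E=F\Gamma$, whatever $\phi$ is. Both $\hat\sigma=\Gamma\sigma\Gamma^{-1}$ and $F\hat\sigma F^{-1}$ are then straight with displacement at most one.

Fix such a $\delta$. A suitable $\phi$ makes $\hat\sigma$ send a neighborhood of $K$ into any prescribed neighborhood of $W$. By (9), it suffices to match $F$ near $W$. In the next two steps we work over a slightly larger ball.

*Step 2: match positions.* Write $F(p,\rho(p))=(P(p),Y(p))$. Since $n\ge2m+1$, Sard's theorem shows that $p\mapsto Y(p)+Bp$ is an embedding for almost every matrix $B$. For small $B$, this change is produced by composing $F$ with the straight map
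$$x\mapsto x+\chi(x)\big(0,B\,p(F^{-1}x)\big), \tag{11}$$
where $\chi$ is a fixed cutoff equal to one near the image of the graph. We may therefore assume that $Y$ is an embedding and $\operatorname{disp}F\le3$.

Choose a smooth compactly supported $\psi$ with $\psi(Y(p))=P(p)-p$ and $|\psi|\le4$. The two shears
$$(p,y)\mapsto\big(p,y+Y(p)-\rho(p)\big),\qquad (p,y)\mapsto\big(p+\psi(y),y\big)$$
have bounded displacement. Their composition $H_1$, in this order, agrees with $F$ on the graph.

*Step 3: match derivatives.* The map $F_1=H_1^{-1}F$ fixes the graph. At $(p,0)$, the Jacobian of $\Gamma^{-1}F_1\Gamma$ is
$$\begin{pmatrix}I&*\\0&A(p)\end{pmatrix},\qquad \det A(p)>0.$$
Write $A=A_1\cdots A_5$ by Lemma 6. Conjugate each map $(p,y)\mapsto(p,A_i(p)y)$ by $\Gamma$. By Lemma 2, each result agrees near $W$ with a straight map of displacement at most one.

After these five factors are removed from $F_1$, the remaining map fixes the graph and its Jacobian there has only the eigenvalue one. Lemma 2 applies once more and gives exact agreement near $W$. ∎

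For $d\ge4$ take $j=\lfloor(d-4)/6\rfloor$. Then $6j+4\le d\le9(j+1)$. Lemmas 5 and 7 bound $\kappa(FTF^{-1})$, and Lemmas 3 and 4 give $\kappa(f_1)\le C$. This proves Theorem 2 for $d\ge4$.

### A.6 Dimension three

Here arcs can be knotted and Lemma 6 does not apply. We first prove

$$\ell(f)\le C\qquad\text{for all }f\in G, \tag{12}$$

and then restore displacement control.

After conjugation by a homothety, Lemma 4 applies to any flow. By Lemma 5 with $j=0$, it suffices to match the resulting $F$ near a finite union $K$ of vertical segments by a map of bounded $\ell$.

Use the linear coordinates $p=\pi(b,z)\in\mathbb R$ and $y=b$, with $\pi$ from Step 1 above. Then $K$ lies in the graph of a smooth compactly supported $\rho$ that is locally constant near $\pi(K)$. The associated shear $\Gamma$ costs one straight factor on any compact set.

**Matching derivatives.** Suppose $F_1$ fixes the graph over a neighborhood of $\pi(K)$. The matrix $A(p)$ of Step 3 is a positive definite matrix times a planar rotation by an angle $\vartheta(p)$. Extend $\vartheta$ smoothly to an interval containing $\pi(K)$.

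Choose a step function within $8\pi$ of $\vartheta$, with values in $4\pi\mathbb Z$ and finitely many jumps, each of size $\pm4\pi$. Surround the jumps by short disjoint intervals. Any function $\vartheta_0$ obtained by replacing the jumps with monotone transitions on these intervals satisfies $|\vartheta-\vartheta_0|\le12\pi$.

Let $B_\pm$ rotate the sphere of radius $r$ about the $p$-axis by an angle that passes monotonically from $0$ to $\pm4\pi$ within $1<r<2$. A double turn is contractible in $SO(3)$, so $B_\pm$ is the endpoint of a flow supported in that shell. It is therefore a product of a fixed number of straight maps supported there. Any finite product $B$ of rescaled copies on the disjoint shells $3^l<r<2\cdot3^l$ has the same bound on $\ell$.

Let $Q$ be an increasing change of the coordinate $p$ that sends our interval into $p>0$ and its $l$th transition interval onto $[3^l,2\cdot3^l]$. With the appropriate signs, $Q^{-1}BQ$ fixes the interval and rotates its normal planes by such a function $\vartheta_0$. Conjugate it by $\Gamma$ and remove it from $F_1$. The remaining rotation splits into thirteen rotations with angles below $\pi$, and Lemma 2 finishes Step 3 as before.

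Together with the shears of Step 2, this reduces our task to the following. After composing $F$ with a map of bounded $\ell$, the function $Y(p)$ must be an embedding on a neighborhood of $\pi(K)$.

**Flows preserving a coordinate.** If the flow preserves $b_1$, so does $F$. The first component of $Y$ is then locally constant near $\pi(K)$. Adding $\eta p$ to it by (11) makes it an embedding for small $\eta>0$. Hence (12) holds for endpoints of flows that preserve $b_1$. By affine invariance, it also holds for those that preserve $z$.

**General flows.** Let $\gamma(p)=F(p,\rho(p))$, with $p$ in a closed interval containing $\pi(K)$ in its interior. After a $C^1$-small perturbation, its projection to the $b$-plane is an immersion whose only multiple points are finitely many transverse interior double points.

Choose a smooth function $h(p)$ with nondegenerate critical points that is positive at the upper parameter of each crossing and negative at the lower one. Let $p_0<\dots<p_N$ list the endpoints and critical points. We can arrange that the values $h(p_i)$ alternate in sign and that
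$$|h(p_0)|>|h(p_1)|>\dots>|h(p_N)|. \tag{13}$$

One vertical map changes the height of $\gamma$ to $h$. Locally over the $b$-plane there are at most two branches, and their old and new heights are in the same order. A smooth family of increasing affine maps of $z$ matches them, and a partition of unity in $b$ patches these families.

We claim that any two embedded arcs with height function $h$ are related by a flow preserving $z$. An isotopy of embedded arcs with fixed heights has horizontal velocity, which extends to a compactly supported horizontal vector field. It therefore suffices to extend the agreement of the two arcs by such isotopies, one monotone piece at a time.

Suppose the arcs agree slightly beyond $p_i$; for $i=0$ assume nothing. By (13), their common initial part crosses the slab $|z|<|h(p_i)|$ in $i$ monotone strands. The complement of these strands in the slab is, level by level, a product of a punctured plane with an interval. The next piece of each arc lies in this complement.

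In the product coordinates the two pieces project to curves in the punctured plane. Their far ends are free, so they are homotopic while staying fixed near $p_i$. For $i=0$, use the linear homotopy in the plane. Perturb the homotopy so that the projected velocity at $p_{i+1}$ never vanishes. This is possible because a generic path in $\mathbb R^2$ avoids zero.

Continue the pieces only slightly beyond $p_{i+1}$. Two of their parameters can then have the same height only near $p_{i+1}$, where the projection is injective. The homotopy is thus an isotopy of embedded arcs with fixed heights, which proves the claim by induction.

Apply the claim to our arc and the arc $(b_1,b_2,z)=(p,0,h(p))$. The resulting map has bounded $\ell$ by the previous case, and it makes $Y(p)=(p,0)$ an embedding. This proves (12).

**Restoring displacement control.** Let $\operatorname{disp}f_t\le1$. Apply Lemma 3 successively along the three axes, doubling its length scale each time. Its construction preserves support in slabs of the other directions. Thus $f_1$ is a product of eight flow endpoints, each supported in finitely many separated boxes of a rectangular lattice, with bounded side lengths.

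Consider one of the eight. By (12), its restriction to each box is a product of at most $C$ compactly supported straight maps. A coordinatewise positive map $\sigma$ of bounded displacement acts on each box as a homothety about its center, with a ratio as small as we wish. For a small enough ratio, conjugation by that homothety places the supports of all the factors inside the box. The factors for different boxes can then be multiplied in parallel, and they have bounded displacement. Conjugating back by $\sigma$ gives $\kappa\le C$. Theorem 2 follows for $d=3$. ∎

### A.7 Finite networks

The evaluator (4) used in Corollary 1 is bounded, compactly supported, and $\Lambda$-Lipschitz in the state for some finite $\Lambda$. Make it continuous in time by changing it in a window of length $\eta$ before each knot. Approximate the result uniformly within $\eta$ by a compactly supported piecewise linear function, which is a finite ReLU network (He et al., 2018).

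In any refinement, the steps starting in one window have total length at most $\eta$. The discrete Gronwall inequality bounds the change of path by
$$e^\Lambda\eta\,(1+2M\|g\|_\infty),$$
uniformly over refinements. Starting from accuracy $\varepsilon/2$ and taking $\eta$ small gives the ReLU upper bound in Theorem 1.

## B PROOF OF THE LOWER BOUND

We construct a flow of speed at most two, supported in the ball of radius $20R$. Shrinking space by the factor $20$ then gives Theorem 3 with adjusted constants.

Fix an absolute constant $\theta\in(0,1/10]$, to be chosen in B.4, and put $\tau=12\varepsilon/\theta$. We take $\varepsilon$ below an absolute constant, and in particular $\tau\le1/10$. We show that every interval of a refinable schedule is shorter than $2\tau$.

### B.1 Sliding sheets

Let $q(b)=10\varepsilon\,\beta(|b|/R)$. Here $0\le\beta\le1$ is a fixed smooth function equal to one near zero and to zero on $[1,\infty)$. For small $\varepsilon$ we have $|\nabla q|\le1$, and $\|D^2q\|\le C\varepsilon/R^2$. Let $0\le\chi(b)\le1$ be smooth, equal to one for $|b|\le10R$ and zero for $|b|\ge13R$, with $|\nabla\chi|\le1/2$.

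Fix a finite $\theta$-net $\mathcal V$ of the closed unit ball of $\mathbb R^{d-1}$, with $0\in\mathcal V$. For each integer $k$, choose a smooth map $v$ from $\mathbb R$ into that ball, supported in $[-2,2]$. Require that $v$ takes every value of $\mathcal V$ on every subinterval of $[-1,1]$ of length $1/k$. Define

$$\Gamma(b,z)=(b,z+q(b)),\qquad S_t(b,z)=(b+t\chi(b)v(z),z),\qquad \Phi_t=\Gamma S_t\Gamma^{-1}.$$

This flow has speed at most two and acceleration at most $\|D^2q\|$, for every $k$. It preserves $z-q(b)$, which we call the *label* of a particle.

Suppose, for a contradiction, that for every $k$ there is a refinable execution of accuracy $\varepsilon$ with an interval of length at least $2\tau$. Shift the clock so that this interval starts at zero. We suppress $k$ where possible.

Let $\Psi_t$ be the exact flow of the evaluator $g$. It is the limit of finer and finer executions, which stay bounded by (3). So it exists for all times and is within $\varepsilon$ of $\Phi_t$. Each $\Psi_t$ is injective, continuous and proper, hence a homeomorphism. By the same limit, accuracy $\varepsilon$ holds for *mixed executions*, which follow the exact flow for some time and then take Euler steps that respect the schedule.

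Put $E_t=\Psi_t\Phi_t^{-1}\Gamma$, and let $\zeta(y,t)$ be the last coordinate of $E_t^{-1}(y)$. This is the label of the particle that the exact flow of $g$ brings to $y$ at time $t$. It is continuous, and for $y=(b,z)$,

$$|E_t-\Gamma|\le\varepsilon,\qquad |z-q(b)-\zeta(y,t)|\le2\varepsilon. \tag{14}$$

Suppose a mixed execution brings a particle of label $a$ to $y=(b,z)$ at a time $t\in[0,\tau]$, with $|b|\le8R$. The particle started where $\chi=1$. Between times $t$ and $t+\tau$ its teacher trajectory moves horizontally by $\tau v(a)$ and vertically by at most $10\varepsilon$. One Euler step of length $\tau$ is allowed and must be accurate, so

$$|g(y,t)-(v(a),0)|\le12\varepsilon/\tau=\theta. \tag{15}$$

In particular, (15) holds with $a=\zeta(y,t)$.

Now consider a tangent line $y(t)=y+tg(y,0)$, $0\le t\le\tau$, that starts over $|b|\le7R$ with label $a\in[0,1/2]$. It is part of a mixed execution, so (15) holds at $y(t)$ both for $a$ and for $\zeta(y(t),t)$. Hence $|v(\zeta(y(t),t))-v(a)|\le2\theta$. The label is continuous along the line, and $v$ runs through all of $\mathcal V$ on every interval of length $1/k$ in $[-1,1]$. For $k\ge2$ it follows that

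$$|\zeta(y(t),t)-a|\le1/k\qquad(0\le t\le\tau). \tag{16}$$

### B.2 Sliding prevents folds

Let $\Omega=\{|b|\le5R\}\times[0,\tau]$ and $\delta_k=(2|\mathcal V|+1)/k$. We take $k$ large.

**Lemma 8 (Order of the sheets).** *Let $(b,t),(b',t')\in\Omega$ and $a\in[0,1/2]$. If*
$$\zeta(b',z',t')\ge a\qquad\text{and}\qquad z-z'>|b-b'|+|t-t'|,$$
*then $\zeta(b,z,t)\ge a-\delta_k$.*

*Proof.* Let $\Pi$ be the projection onto the closed ball of radius $\theta$. For $w\in\mathcal V$ define
$$W_w=(w,0)+\Pi\big(g-(w,0)\big).$$
This field has unique trajectories and is within $\theta$ of $(w,0)$. All trajectories used below stay over $|b|\le6R$.

By (15), $W_w=g$ on every level set $\zeta=a'$ with $v(a')=w$, in the region $|b|\le8R$. Such a level set consists of trajectories of $g$, so by uniqueness a trajectory of $W_w$ cannot cross it. Following $W_w$ forward or backward therefore costs at most $1/k$ in a lower bound for the label, as long as that bound stays in $[-1,1]$.

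Follow $W_0$ from $(b',z')$ at time $t'$ to a point $P'$ at time $t$. It moves by at most $\theta|t-t'|$. Thus $P=(b,z)$ lies in the open upward cone of slope one with vertex $P'$.

We next build a nearly horizontal disc of high labels through $P'$. For $0\le s\le\tau/2$, let $T_w^s$ follow $W_w$ from time $t$ to $t+s$ and then $W_0$ back to $t$. If $t>\tau/2$, go backward along $W_0$ first and return along $W_w$. The result is continuous in the point and in $s$, and
$$|T_w^s(y)-y-s(w,0)|\le2\theta s.$$

Take a continuous partition of unity $(\chi_w)_{w\in\mathcal V}$ on the unit sphere of $\mathbb R^{d-1}$, with $\chi_w(e)>0$ only if $|e-w|<2\theta$. Composing in a fixed order, define
$$\Sigma(re)=\Big(\prod_{w\in\mathcal V}T_w^{\,r\chi_w(e)}\Big)(P'),\qquad |e|=1,\quad 0\le r\le\tau/2.$$
This is a continuous map on a disc, and

$$|\Sigma(x)-P'-(x,0)|\le4\theta|x|,\qquad \zeta(\Sigma(x),t)\ge a-\delta_k. \tag{17}$$

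Since $4\theta<1-4\theta$, its image misses the open upward cone at $P'$.

Suppose that $\zeta(P,t)<a-\delta_k$. By (14), $z-z'\le14\varepsilon$, so $P$ and $P'$ are at horizontal distance at most $14\varepsilon$. Define the curve
$$\gamma(s)=\begin{cases}P+se_d,&s\ge0,\\ E_t\big(E_t^{-1}(P)+se_d\big),&s\le0.\end{cases}$$
Its upper half lies in the cone, and its lower half has labels below $a-\delta_k$. So it misses $\Sigma$.

On the other hand, its height runs from $-\infty$ to $+\infty$, and it stays within horizontal distance $16\varepsilon$ of $P'$. Consider $\Sigma(x)-\gamma(s)$ on the cylinder $|x|\le\tau/2$, $|s|\le L$, for large $L$. On the side of the cylinder its horizontal part is within $2\theta\tau+16\varepsilon<\tau/2$ of $x$. On the two ends its vertical part has the sign of $-s$. On the boundary it is therefore linearly homotopic to $(x,-s)$ through nonzero maps. Its degree is nonzero, so it vanishes somewhere. This is a contradiction. ∎

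### B.3 A limiting sheet with many rulings

For $\xi=(b,t)\in\Omega$ and $a\in[0,1/2]$, set
$$u_k(\xi,a)=\inf\big\{z'+|b-b'|+|t-t'| : (b',t')\in\Omega,\ \zeta(b',z',t')\ge a\big\}.$$
This function is nondecreasing in $a$ and $1$-Lipschitz in each of $b$ and $t$. By (14), it takes values in $[-1,1]$. Points below its graph have label less than $a$. By Lemma 8, points above its graph have label at least $a-\delta_k$.

Monotonicity and the pigeonhole principle give $a_k\in[0,1/4]$ with
$$\int_\Omega\big(u_k(\xi,a_k+5\delta_k)-u_k(\xi,a_k)\big)\,d\xi\longrightarrow0.$$
By Arzelà–Ascoli, along a subsequence both functions converge uniformly to one Lipschitz function $u$, and $a_k\to a_*$.

Every point over $\Omega$ with label in $[a_k,a_k+3\delta_k]$ lies between the two graphs, and there is such a point over every $\xi$. Hence (14) gives

$$|u(b,t)-q(b)-a_*|\le2\varepsilon. \tag{18}$$

Fix $w\in\mathcal V$ and $\xi=(b,t)$ with $|b|\le4R$. Choose $a\in[a_k+\delta_k,a_k+2\delta_k]$ with $v(a)=w$. For $|b'|\le6R$, take the tangent line starting at $E_0(b',a)$. Its horizontal position at time $t$ is continuous in $b'$ and within $\varepsilon+2\tau$ of $b'$. By Brouwer's theorem, one of these lines passes over $\xi$.

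By (16), its labels stay in $[a_k,a_k+3\delta_k]$. By (15), its velocity is within $\theta$ of $(w,0)$. Passing to a limit of these lines gives the following property.

> **(R)** For every $\xi=(b,t)\in\Omega$ with $|b|\le4R$ and every $w\in\mathcal V$, there is $w'$ with $|w'-w|\le\theta$ such that $u$ is affine on the line through $\xi$ with direction $(w',1)$, over the whole time interval $[0,\tau]$.

### B.4 Many rulings force flatness

For $r\le4R$, let $\omega(r)$ be the supremum of $|\nabla u(\xi)-\nabla u(\xi')|$ over interior points of differentiability with
$$|b|,|b'|\le r,\qquad |\xi-\xi'|\le\tau/20.$$
Here $\nabla$ is the gradient in $(b,t)$. It exists almost everywhere and has norm at most $\sqrt2$, so $\omega\le3$. We claim that

$$\omega(r)\le C\theta\,\omega(r+2\tau)\qquad\text{if }r+2\tau\le4R, \tag{19}$$

where $C$ is independent of $\theta$ and $d$.

Fix a point of differentiability $\xi=(b,t)$ with $|b|\le r$, and let $A_\xi$ be the affine function tangent to $u$ there. The convex set $\{|b''-b|\le2\tau\}\times[0,\tau]$ has diameter at most $5\tau$. Any of its points of differentiability is joined to $\xi$ by a chain of boundedly many such points, with steps at most $\tau/20$. Hence $u-A_\xi$ is $C\omega(r+2\tau)$-Lipschitz on this set.

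By (R), $u-A_\xi$ vanishes on a family of lines through $\xi$ whose velocities come within $2\theta$ of every point of the unit ball. It follows that

$$|u-A_\xi|\le C\theta\tau\,\omega(r+2\tau) \tag{20}$$

on the double cone $\{|b''-b|\le|t''-t|,\ 0\le t''\le\tau\}$.

If $|\xi-\xi'|\le\tau/20$, the double cones at $\xi$ and $\xi'$ contain a common ball of radius $\tau/20$. Its center is $(b,t+2\tau/5)$ if $t\le\tau/2$, and $(b,t-2\tau/5)$ otherwise. Applying (20) at both points bounds the affine function $A_\xi-A_{\xi'}$ on this ball. Its gradient is therefore at most $C\theta\,\omega(r+2\tau)$, which proves (19).

Now fix $\theta$ so that the factor in (19) is at most $1/2$. Iteration gives $\omega(2R)\le6\cdot2^{-R/\tau}$. Chains of $O(R/\tau)$ steps then bound the oscillation of $\nabla u$ over $|b|\le2R$ by $C(R/\tau)2^{-R/\tau}$. For a unit vector $e$, we obtain
$$|u(Re,t)-2u(0,t)+u(-Re,t)|\le C\tau\,(R/\tau)^2\,2^{-R/\tau}.$$
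Since $\tau=12\varepsilon/\theta$ and $R\ge1$, the right side is at most $\varepsilon$ once $\varepsilon$ is below an absolute constant.

But $q(0)=10\varepsilon$ and $q(\pm Re)=0$, so (18) makes the left side at least $12\varepsilon$. This is the desired contradiction.

For some $k$, every refinable execution therefore has all its intervals shorter than $2\tau$. It makes more than $\theta/(24\varepsilon)$ calls, which proves Theorem 3. ∎

## C THE LINE AND THE PLANE

### C.1 Dimension one

Take $M$ equal intervals. Each relative map $\Phi_{t_{j+1}}\Phi_{t_j}^{-1}$ has positive derivative and is straight. Formula (4) executes the linear interpolation of the teacher exactly under every refinement. By (2), the error is at most $1/(8M^2)$. The network approximation in A.7 applies unchanged.

The lower bound is the parabola argument of Anonymous (2026). Take $\Phi_t(x)=x+ct^2\chi(x)$, with a bump $\chi$ equal to one near zero and a small constant $c>0$. On an interval of length $H$, every affine function differs somewhere from $ct^2$ by at least $cH^2/8$. Some interval has $H\ge1/M$, so $M\ge\sqrt{c/(8\varepsilon)}$.

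### C.2 Dimension two

Identify $\mathbb R^2$ with $\mathbb C$. Fix a small absolute constant $\rho>0$ and an integer $N$. Let $\beta(r)$ be a smooth function equal to one for $r\le\rho/4$ and zero for $r\ge\rho$. Let $\sigma$ be a radial diffeomorphism supported in $|x|\le2\rho$, with $\sigma(x)=\eta x$ for $|x|\le\rho$.

The teacher has three stages, each run with a fixed smooth time profile that is flat at both ends.

1. Interpolate linearly from the identity to $\sigma$.
2. Rotate the circle of radius $\eta r$ by the angle $2\pi N\beta(r)$, for every $r$.
3. Undo the contraction.

In the first and third stages, speed and acceleration are at most $C\rho$. In the second they are at most $CN^2\eta$. Choosing $\rho$ small and then $\eta$ small puts the flow in $\mathcal A_2$, and
$$\Phi_1(r)=r\,e^{2\pi\mathrm iN\beta(r)}\qquad(r\ge0).$$

Let $\varepsilon<\rho/8$. Consider a refinable execution with $M$ calls, and let $Y_t$ be its path on the base schedule. For $r\in[\rho/4,\rho]$, the difference $Y_t(r)-Y_t(0)$ never vanishes. Otherwise we could insert a call at the collision time. The two particles would then stay together, although their teacher endpoints are more than $2\varepsilon$ apart.

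The difference thus has a continuous argument $\vartheta(r,t)$ with $\vartheta(r,0)=0$. On each interval of the schedule the difference is affine in $t$, so its argument changes by less than $\pi$. Hence $|\vartheta(r,1)|<\pi M$.

At time one, the difference is within $2\varepsilon<r$ of $\Phi_1(r)$, so the two make an angle below $\pi/2$. Consequently
$$|\vartheta(\rho/4,1)-\vartheta(\rho,1)|>2\pi N-\pi.$$
This gives $M\ge N$. Since $N$ is arbitrary, $M_2(\varepsilon)=\infty$. Together with Corollary 1 and Theorem 3, this completes the proof of Theorem 1. ∎

## D RELATED WORK AND SOURCES OF THE TOOLS

The closest result is Corollary 2 of Anonymous (2026), which gives the $\Theta(\varepsilon^{-1/2})$ call law for Lipschitz teachers. We take from that paper the whole-path criterion, the restriction to current state and time, and formula (4). That paper also counts storage and work per call, which we do not.

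Liu et al. (2023) emphasize that straight noncrossing trajectories are integrated exactly by one Euler step. Yan et al. (2024) straighten a flow in several time windows, Lee et al. (2023) train for low curvature, and Pham et al. (2026) study when two rectifications give a straight flow. These works aim to generate a distribution and may change the underlying path. Theorem 3 concerns following a prescribed path, and it applies to every evaluator.

**Factorizations of an endpoint.** Bartlett et al. (2018) factor smooth bi-Lipschitz maps into near-identity maps, with bounds depending on the map's regularity. Teshima et al. (2020) use finitely many single-coordinate maps, and Abdelgalil & Georgiou (2026) use optimal transport maps. Rouhvarzi & Kratsios (2025) use a dimension-dependent number of autonomous flows, each of which still has to be integrated. Following a path requires a simultaneous bound on the number of Euler steps and on their displacement, which is what Theorem 2 supplies.

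**Classical ingredients.** Several steps adapt known ideas.

* The identity behind Lemma 4 is the displacement argument of Burago et al. (2008). Their norms are conjugation invariant. Ours are not, and Lemmas 5–7 supply the missing estimate.
* Splitting small isotopies into localized pieces is a theme of Edwards & Kirby (1971).
* The shifted covers in Lemma 5 follow Kolmogorov and Ostrand (1965), and the two shears in Lemma 7 are the trick of Klee (1955).
* Lemma 6 is a dimension-free instance of the bounded homotopy width studied by Calder & Siegel (1980). It combines Birkhoff's curve shortening, the index computation used in Bott periodicity, and the saddle-avoidance argument of Lee et al. (2016).
* Dimension three uses the belt trick and an argument related to the standardness of bridge presentations of the unknot (Otal, 1982).
* Planar obstructions to composing simple homeomorphisms go back at least to Eggleston (1955).
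* Appendix B.4 is a Lipschitz counterpart of the classical fact that a triply ruled surface is a plane.
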